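\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{conv}[thm]{Convention}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\sk}{\mathsf{S}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\Log}{\mathrm{L}}
\newcommand{\Lcr}{\Log^{\mathrm{crisp}}_\Sigma}
\newcommand{\Lfz}{\Log^{\mathrm{fuzzy}}_\Sigma}
\newcommand{\Llat}{\Log^{\mathrm{lat}}_\Sigma}
\newcommand{\up}{{\boxplus}}
\newcommand{\dn}{{\boxminus}}
\newcommand{\eqv}{{\equiv}}
\newcommand{\dup}{\widehat{\boxplus}}
\newcommand{\ddn}{\widehat{\boxminus}}
\newcommand{\RO}{\mathrm{RO}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\kn}[1]{\llbracket #1\rrbracket}

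\title{The Shape of Skills\\[.5ex]
\large Crisp, fuzzy and lattice semantics for knowability and forgettability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and W\'ang interpret their logics of epistemic skills over ordinary (crisp) sets of skills, and propose fuzzy sets and lattices as alternatives. This paper determines when the choice affects validity. It treats the 256 languages that do not name particular skill sets, allows infinite models, and takes lattices to be bounded. For 144 languages the three semantics have the same validities. For 56, the crisp and fuzzy semantics agree and the lattice semantics validates less. For the remaining 56, those with distributed knowledge, field knowledge and a quantifier, all three differ. In these three cases the crisp logic is sound over a finite lattice always, exactly when the lattice is distributive, and exactly when it is Boolean. In all 256 languages, crisp validity is the same for every infinite set of skills. A main step shows that every countable bounded lattice is a p-morphic image of the power set of the natural numbers, for the order and its converse simultaneously.
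\end{abstract}

\section{Introduction}

Epistemic logic usually takes an agent's inability to tell two worlds apart as primitive \cite{FHMV}. In the logics of \emph{epistemic skills} of Liang and W\'ang \cite{LW24a,LW26}, it is derived from what the agent can do. Each pair of worlds carries the set $E(w,u)$ of skills that fail to separate them, each agent has a skill set $C(a)$, and
\[
M,w\models K_a\phi\iff M,u\models\phi\text{ for all $u$ with }C(a)\subseteq E(w,u).
\]
A group has \emph{distributed knowledge} ($D_G$) through the union of its members' skills and \emph{field knowledge} ($F_G$) through their intersection \cite{LW24b}. The quantifiers $\up_a$, $\dn_a$ and $\Box_a$ range over all ways of enlarging, shrinking and replacing $a$'s skill set. They express knowability and forgettability.

Skills come in degrees and depend on one another, so a power set is an idealization. Accordingly, \cite[Section~2.5]{LW26} offers two further semantics, in which skill sets are fuzzy sets or elements of a lattice. That paper also allows the number of skills to vary. Its theorems, however, concern crisp subsets of a countable set. This paper asks: \emph{can the logic tell what skills are made of?}

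Sometimes it can. Writing $\dup$ for the dual of $\up$, consider
\begin{equation}\label{eq:gamma}
(\neg F_{\{a,b\}}p\wedge\dup_aK_aq)\to\dup_b(\neg F_{\{a,b\}}p\wedge D_{\{a,b\}}q).
\end{equation}
If $q$ is knowable, then $b$ can be trained so that $q$ becomes distributed knowledge, without $p$ becoming field knowledge. This is valid for crisp skills, because $b$ can acquire exactly what $a$ lacks. It fails for fuzzy skills: when $a$ has half mastered a skill, $b$ cannot acquire only the other half.

We answer the question for the 256 languages that do not name particular skill sets, over bounded lattices and models of any size. The languages fall into three types (Theorem~\ref{thm:main}). In type~I the crisp, fuzzy and lattice logics coincide. Type~II detects distributivity, but cannot tell fuzzy skills from crisp ones. Type~III also detects complements, and distinguishes any two finite numbers of proficiency grades. In particular, fuzziness matters precisely when the three ingredients of \eqref{eq:gamma} are all present: distributed knowledge, field knowledge and a quantifier. None of the languages distinguishes two infinite cardinalities of a crisp skill set (Theorem~\ref{thm:boolean}), although the quantifiers range over all its subsets.

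The difficulty lies in the coincidences. A fuzzy set can be coded by the crisp set of rational thresholds that it exceeds, but a quantifier then also ranges over sets that code nothing. We therefore work in the opposite direction, and map a full power set \emph{onto} the given lattice, or onto a sufficiently rich sublattice, in a way that respects the available operators.

The closest earlier work is \cite{LW24b}, which axiomatizes the static languages and notes that their validities are unaffected by fixing an infinite set of skills. The quantifier-free case of our classification is essentially implicit there, and we reuse its coding of skills by groups. Fuzzy sets over finitely many skills also appear in \cite{Fuzzy26}. We know of no comparison of the semantics in the presence of quantifiers. Among our tools, p-morphisms and Jankov--Fine formulas are standard \cite{BRV}, and power sets have been studied as Kripke frames in intuitionistic logic \cite{Skv}, where only one direction of the order matters. Lemma~\ref{lem:coframe} is related to Dobbertin's Vaught measures \cite{Dob}, and its extension step is the usual injectivity argument for semilattices \cite{BL}.

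Section~\ref{sec:logics} defines the logics and the three types. Section~\ref{sec:transfer} shows how to move models between lattices. Section~\ref{sec:sound} proves the coincidences, and Section~\ref{sec:sep} proves the separations and assembles the classification. Section~\ref{sec:disc} discusses its limits.

\section{Logics}\label{sec:logics}

\begin{conv}
The sets $\mathsf P$ of atoms, $\mathsf A$ of agents and $\sk$ of skills are countably infinite. A \emph{group} is a finite nonempty set of agents. A \emph{lattice} has join $\sqcup$, meet $\sqcap$ and bounds $0\neq1$. Sublattices and embeddings need not respect the bounds unless this is stated. We work in ZFC and write $\cont=2^{\aleph_0}$.
\end{conv}

\subsection{Syntax}

The largest language considered is given by
\[
\phi::=p\mid\neg\phi\mid(\phi\to\phi)\mid K_a\phi\mid C_G\phi\mid D_G\phi\mid E_G\phi\mid F_G\phi\mid(\eqv_b)_a\phi\mid\up_a\phi\mid\dn_a\phi\mid\Box_a\phi .
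\]
A \emph{signature} is a set $\Sigma\subseteq\{C,D,E,F,\eqv,\up,\dn,\Box\}$, often written as a string. The language $\lang_\Sigma$ has the Boolean connectives, the $K_a$, and the operators listed in $\Sigma$. The \emph{quantifiers} are $\up,\dn,\Box$, with duals $\dup,\ddn,\Diamond$. We abbreviate $D_{\{a,b\}}$ to $D_{ab}$, and likewise for $F$. The operators $(+_S)_a$, $(-_S)_a$ and $(=_S)_a$ of \cite{LW26} are left out. They name elements $S$ of a particular lattice, so with them the language would change along with the semantics.

\subsection{Semantics}

\begin{defi}
A \emph{model over a lattice $L$} is a tuple $M=(W,E,C,\beta)$, where $W\neq\emptyset$, $E\colon W\times W\to L$, $C\colon\mathsf A\to L$ and $\beta\colon W\to\wp(\mathsf P)$. It must satisfy \emph{symmetry}, $E(w,u)=E(u,w)$, and \emph{positivity}, $E(w,u)=1\Rightarrow w=u$.
\end{defi}

Call $K_a$, $D_G$ and $F_G$ \emph{simple} operators. The capability function $C$ gives each of them a value:
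\[
C(K_a)=C(a),\qquad C(D_G)=\bigsqcup_{a\in G}C(a),\qquad C(F_G)=\bigsqcap_{a\in G}C(a).
\]
Each quantifier has a \emph{range} at $x\in L$:
\[
R_\up(x)=\{y\mid y\geq x\},\qquad R_\dn(x)=\{y\mid y\leq x\},\qquad R_\Box(x)=L.
\]
Let $C^{a=x}$ and $M^{a=x}$ result from resetting $C(a)$ to $x$.

\begin{defi}
Atoms and connectives are interpreted as usual. For a simple operator $O$ and a quantifier $Q$,
\begin{alignat*}{2}
&M,w\models O\psi&&\iff M,u\models\psi\text{ for all $u$ with }C(O)\leq E(w,u),\\
&M,w\models E_G\psi&&\iff M,w\models K_a\psi\text{ for all }a\in G,\\
&M,w\models C_G\psi&&\iff M,w\models E_G^n\psi\text{ for all }n\geq1,\\
&M,w\models(\eqv_b)_a\psi&&\iff M^{a=C(b)},w\models\psi,\\
&M,w\models Q_a\psi&&\iff M^{a=x},w\models\psi\text{ for all }x\in R_Q(C(a)).
\end{alignat*}
\end{defi}

Let $\Log_\Sigma(L)$ be the set of $\lang_\Sigma$-formulas true at all worlds of all models over $L$. The three semantics of \cite{LW26}, with lattices taken to be bounded, give the logics
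\[
\Lcr=\Log_\Sigma(\wp(\sk)),\qquad\Lfz=\Log_\Sigma([0,1]^\sk),\qquad\Llat=\bigcap_L\Log_\Sigma(L).
\]
We call $\Lcr$ \emph{sound over $L$} if $\Lcr\subseteq\Log_\Sigma(L)$. Equivalently, every $\lang_\Sigma$-formula satisfiable over $L$ is satisfiable over $\wp(\sk)$.

\subsection{Three types of signatures}

\begin{defi}\label{def:types}
A signature is of \emph{type III} if it contains $D$, $F$ and a quantifier. It is of \emph{type II} if it is not of type III and contains either
\begin{itemize}
\item $D$, $\dn$ and at least one of $\eqv,\up,\Box$; or
\item $F$, $\up$ and at least one of $\eqv,\dn,\Box$.
\end{itemize}
All other signatures are of \emph{type I}.
\end{defi}

The symbols $C$ and $E$ do not affect the type. Types II and III each have $4\cdot2\cdot7=56$ signatures, leaving 144 of type I.

\section{Transferring Models between Lattices}\label{sec:transfer}

\begin{conv}
In an argument about a single formula, $A$ is a finite nonempty set containing its agents. Groups and capability functions are then restricted to $A$.
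\end{conv}

\subsection{Covers}

\begin{defi}
Let $h\colon L'\to L$ be monotone, with $h(0)=0$ and $h(1)=1$. A set $\mathcal C$ of capability functions into $L'$ is \emph{$\Sigma$-faithful for $h$} if the following hold for all $C\in\mathcal C$ and $a,b\in A$:
\begin{enumerate}
\item $h(C(O))=(h\circ C)(O)$ for every simple operator $O$ of $\lang_\Sigma$;
\item if $\eqv\in\Sigma$, then $C^{a=C(b)}\in\mathcal C$;
\item for every quantifier $Q\in\Sigma$, we have $h[R_Q(C(a))]=R_Q(h(C(a)))$, and $C^{a=x}\in\mathcal C$ for all $x\in R_Q(C(a))$.
\end{enumerate}
\end{defi}

\begin{lem}[Transfer]\label{lem:transfer}
Let $\mathcal C$ be $\Sigma$-faithful for $h\colon L'\to L$. If $\phi\in\lang_\Sigma$ is satisfied in a model $(W,E,h\circ C,\beta)$ over $L$ with $C\in\mathcal C$, then $\phi$ is satisfiable over $L'$.
\end{lem}
\begin{proof}
We replace an edge labeled $e$ by many edges, one for each $x$ with $h(x)\leq e$. Let $T$ be the set of finite subsets of $L'\setminus\{1\}$. Define $\ell\colon T\to L'$ by $\ell(\emptyset)=1$, $\ell(\{x\})=x$, and $\ell(t)=0$ otherwise. Put $W'=W\times T$, $\beta'(w,s)=\beta(w)$, and
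\[
E'((w,s),(u,t))=\begin{cases}\ell(s\triangle t),&\text{if }h(\ell(s\triangle t))\leq E(w,u),\\0,&\text{otherwise.}\end{cases}
\]
This function is symmetric. If its value is $1$, then $s=t$ and $E(w,u)=1$, so positivity holds too. For all $x\in L'$, $w,u\in W$ and $s\in T$,
\begin{equation}\label{eq:zigzag}
h(x)\leq E(w,u)\iff x\leq E'((w,s),(u,t))\text{ for some }t\in T.
\end{equation}
From left to right, choose $t$ with $\ell(s\triangle t)=x$. From right to left, use monotonicity and the fact that $h(E'((w,s),(u,t)))\leq E(w,u)$ always holds.

We show by induction on $\psi\in\lang_\Sigma$ that, for all $C\in\mathcal C$ and $(w,s)\in W'$,
\[
(W',E',C,\beta'),(w,s)\models\psi\iff(W,E,h\circ C,\beta),w\models\psi .
\]
The atomic and Boolean cases are immediate. For a simple operator $O$, apply condition (1) and \eqref{eq:zigzag} with $x=C(O)$. The case of $E_G$ follows, and iterating it gives the case of $C_G$. The remaining cases follow from (2) and (3), since $h\circ C^{a=x}=(h\circ C)^{a=h(x)}$.
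\end{proof}

\begin{defi}
A \emph{$\Sigma$-cover} is a monotone surjection $h\colon L'\to L$ that preserves binary joins if $D\in\Sigma$, preserves binary meets if $F\in\Sigma$, and satisfies $h[R_Q(x)]=R_Q(h(x))$ for all $x\in L'$ and all quantifiers $Q\in\Sigma$.
\end{defi}

For a cover, the set of all capability functions is faithful, and every capability function into $L$ has the form $h\circ C$. Hence:

\begin{cor}\label{cor:cover}
If there is a $\Sigma$-cover $L'\to L$, then $\Log_\Sigma(L')\subseteq\Log_\Sigma(L)$.
\end{cor}

\begin{rem}\label{rem:covers}
Every surjection meets the condition for $\Box$. A surjection preserving binary joins also meets the condition for $\up$, since $h(z)\geq h(x)$ implies $h(z)=h(x\sqcup z)$. The same holds for meets and $\dn$. So a surjective lattice homomorphism is a cover for every signature.

Covers and faithful sets are preserved if we reverse the orders of both lattices and exchange $D$ with $F$ and $\up$ with $\dn$. A Boolean algebra is isomorphic to its reverse. We refer to this symmetry as \emph{duality}.
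\end{rem}

\subsection{Passing to sublattices}

\begin{lem}\label{lem:LS}
If $\phi$ is satisfiable over $L$, then there is a countable set $\mathcal F$ of finitary operations on $L$, including $0,1,\sqcup,\sqcap$, such that $\phi$ is satisfiable over every $L_0\subseteq L$ closed under $\mathcal F$. In particular, $\phi$ is satisfiable over a countable lattice.
\end{lem}
\begin{proof}
Let $(W,E,C,\beta),w\models\phi$. For each formula $\psi$ with agents in $A$, put
\[
T_\psi=\{(u,C')\in W\times L^A\mid(W,E,C',\beta),u\models\psi\}.
\]
Form the first-order structure with sorts $W$ and $L$, the bounded lattice operations, the function $E$, the relations $T_\psi$, and constants for $w$ and each $C(a)$. Its language is countable. Add Skolem functions, and let $\mathcal F$ consist of all term functions $L^n\to L$ with $n\geq0$.

If $L_0$ is closed under $\mathcal F$, its Skolem hull is an elementary substructure with sorts $W_0\ni w$ and $L_0$. Restriction to it gives a model over $L_0$. By induction, truth of $\psi$ there, under any capability function into $L_0$, is given by the restriction of $T_\psi$. Indeed, each semantic clause other than that for $C_G$ is a first-order sentence about the relations $T_\psi$, so it holds in the substructure. For $C_G\psi$, iterate the step for $E_G$ and use $T_{C_G\psi}=\bigcap_nT_{E_G^n\psi}$.
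\end{proof}

\section{Soundness of the Crisp Logics}\label{sec:sound}

\subsection{Signatures of type I: all lattices}

The main case has both $\up$ and $\dn$. It calls for a monotone map on $\wp(\sk)$ whose value can always be raised to any larger element by adding skills, and lowered to any smaller element by removing skills.

\begin{lem}\label{lem:twoway}
For every countable lattice $L$ there is a $\{\up,\dn\}$-cover $h\colon\wp(\sk)\to L$.
\end{lem}
\begin{proof}
Sets with far more than half of the skills will have value $1$, and sets with far fewer will have value $0$. The remaining sets split into mutually incomparable classes, on which $h$ is defined separately.

\emph{Step 1: sizes.} Partition $\sk$ into linearly ordered blocks $S_1,S_2,\dots$ with $|S_n|=2n$, and write $X_n=X\cap S_n$. Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers. Limits and the phrase ``almost all'' refer to $\mathcal U$. Put
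\[
e(X)=\lim\nolimits_{\mathcal U}(|X_n|-n)\in\mathbb Z\cup\{-\infty,+\infty\}.
\]
Call $X$ \emph{small}, \emph{balanced} or \emph{large} according as $e(X)$ is $-\infty$, finite or $+\infty$. Define an equivalence relation by $X\sim Y$ iff $\lim_{\mathcal U}|X_n\triangle Y_n|$ is finite. The function $e$ is monotone, and a set equivalent to a balanced set is balanced. Two balanced sets $X\subseteq Y$ are equivalent, since $\lim_{\mathcal U}|Y_n\setminus X_n|=e(Y)-e(X)$.

Every large $X$ has balanced subsets in $\cont$ different classes. To see this, put $k_n=|X_n|-n\leq n$. For $r\in[0,1]$, let $Y^r_n$ consist of the $n$ consecutive elements of $X_n$ that follow the first $\lfloor rk_n\rfloor$ elements. (If $k_n<0$, let $Y^r_n=\emptyset$.) Then $Y^r=\bigcup_nY^r_n$ is balanced. For $r\neq r'$ and almost all $n$,
\[
|Y^r_n\triangle Y^{r'}_n|=2\,\bigl|\lfloor rk_n\rfloor-\lfloor r'k_n\rfloor\bigr|,
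\]
which has limit $\infty$. By complementation, every small set has balanced supersets in $\cont$ different classes.

\emph{Step 2: base points.} List the pairs $(X,y)$, with $X$ unbalanced and $y\in L$, in order type $\cont$. Recursively choose a balanced set $B_{X,y}$ in a class not used before, with $B_{X,y}\subseteq X$ if $X$ is large and $B_{X,y}\supseteq X$ if $X$ is small. Step~1 makes this possible, because fewer than $\cont$ classes have been used at each stage. Give the class of $B_{X,y}$ the \emph{base point} $B_{X,y}$ and the \emph{base value} $y$. Give every other balanced class an arbitrary member as base point, and base value $0$.

\emph{Step 3: the map.} Put $h(X)=0$ for small $X$ and $h(X)=1$ for large $X$. Let $y_1,y_2,\dots$ list $L$, with every element occurring infinitely often.

Consider a balanced class with base point $B$ and base value $v$. Let $T_j^+$ contain the $j$-th element of $S_n\setminus B$, and let $T_j^-$ contain the $j$-th element of $B_n$, for each $n$ for which that element exists. These sets are pairwise disjoint. Each meets almost all blocks, because $B$ is balanced. For $X\sim B$, say that
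\begin{itemize}
\item $X$ \emph{gains} $j$ if $T_j^+\cap S_n\subseteq X$ for almost all $n$;
\item $X$ \emph{loses} $j$ if $T_j^-\cap X_n=\emptyset$ for almost all $n$.
\end{itemize}
The number of indices gained or lost is at most $\lim_{\mathcal U}|X_n\triangle B_n|$, which is finite. Let $g_j(X)$ be $y_j$ if $X$ gains $j$, and $0$ otherwise. Let $l_j(X)$ be $y_j$ if $X$ loses $j$, and $1$ otherwise. Define
\[
v_0(X)=v,\qquad v_j(X)=\bigl(v_{j-1}(X)\sqcup g_j(X)\bigr)\sqcap l_j(X).
\]
This sequence is eventually constant, and $h(X)$ is its final value. Note that $h(B)=v$.

\emph{Step 4: verification.} Let $X\subseteq Y$. If $X$ is small or $Y$ is large, then $h(X)\leq h(Y)$ trivially. Otherwise both are balanced and lie in one class. On that class all $g_j$ and $l_j$ are monotone, so again $h(X)\leq h(Y)$. Thus $h$ is monotone. It is surjective because $h(B_{X,y})=y$.

It remains to realize each $y\geq h(X)$ on a superset of $X$, and each $y\leq h(X)$ on a subset. If $X$ is large, the first task is trivial and $B_{X,y}$ solves the second. Small sets are symmetric. If $X$ is balanced, choose $j$ with $y_j=y$ beyond all indices that $X$ gains or loses. The sets $X\cup T_j^+$ and $X\setminus T_j^-$ are in the class of $X$. The first additionally gains $j$, the second additionally loses $j$, and nothing else changes. Hence
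\[
h(X\cup T_j^+)=h(X)\sqcup y,\qquad h(X\setminus T_j^-)=h(X)\sqcap y .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:typeI}
If $\Sigma$ is of type I, then $\Lcr$ is sound over every lattice.
\end{thm}
\begin{proof}
Let $\phi\in\lang_\Sigma$ be satisfied in a model $(W,E,C,\beta)$ over $L$. By Lemma~\ref{lem:LS}, assume that $L$ is countable. By Definition~\ref{def:types}, the set $\Sigma\setminus\{C,E\}$ is contained in one of
\[
\eqv\up\dn\Box,\qquad D\eqv\up\Box,\qquad F\eqv\dn\Box,\qquad D\dn,\qquad F\up,\qquad DF\eqv .
\]
In each case we obtain a crisp model from Corollary~\ref{cor:cover} or Lemma~\ref{lem:transfer}.

\emph{Case $\eqv\up\dn\Box$.} Use Lemma~\ref{lem:twoway}.

\emph{Case $D\eqv\up\Box$.} Fix a surjection $\lambda\colon\sk\to L$. Put $h(X)=\bigsqcup\lambda[X]$ for finite $X$ and $h(X)=1$ for infinite $X$. This surjection preserves binary joins, so it is a cover by Remark~\ref{rem:covers}.

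\emph{Case $D\dn$.} Here each agent can be given a private stock of skills. Let $g$ be the cover of Lemma~\ref{lem:twoway}. On $\wp(\sk)^A\cong\wp(\sk)$ define $h((X_a)_{a\in A})=\bigsqcup_{a\in A}g(X_a)$. Let $\mathcal C$ consist of the $C'$ such that, for each $a$, all components of $C'(a)$ other than the $a$-th are empty. Different agents occupy different components, so $h$ preserves the joins $C'(D_G)$. Downskilling stays within $\mathcal C$, and below $C'(a)$ the map $h$ acts as $g$. So $\mathcal C$ is faithful. Since $g$ is onto, $C=h\circ C'$ for some $C'\in\mathcal C$.

\emph{Cases $F\eqv\dn\Box$ and $F\up$.} Apply the previous two constructions to the reverse of $L$, and use duality.

\emph{Case $DF\eqv$.} As in \cite{LW24b}, regard the groups $H\subseteq A$ as skills and put $C'(a)=\{H\mid a\in H\}$. Let $\lambda(H)=C(F_H)$, let $\lambda(s)=1$ for all other skills, and put $h(X)=\bigsqcup\lambda[X]$, which is a finite join. Then $h(C'(F_G))=\bigsqcup_{H\supseteq G}C(F_H)=C(F_G)$. In particular $h\circ C'=C$. As $h$ also preserves joins and bounds, $\{C'\}$ satisfies condition (1) of faithfulness. So does the set $\{C'\circ f\mid f\colon A\to A\}$, which also satisfies (2).
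\end{proof}

\subsection{All signatures: complete Boolean algebras}

For a set $I$, give $\wp(I)$ the product topology of $2^I$. Let $\RO(I)$ be its complete Boolean algebra of regular open sets, and let $Z_i=\{T\subseteq I\mid i\in T\}$. We use the following standard facts \cite{Kop}.
\begin{itemize}
\item[(B1)] (Sikorski) A homomorphism from a subalgebra of a Boolean algebra into a complete Boolean algebra extends to the whole algebra.
\item[(B2)] (Fichtenholz--Kantorovich) $\wp(\sk)$ has a free subalgebra on $\cont$ generators.
\item[(B3)] Every element of $\RO(I)$ depends on only countably many coordinates. Hence $|\RO(I)|\leq\cont$ if $|I|\leq\cont$.
\item[(B4)] For $J\subseteq I$, the elements depending only on coordinates in $J$ form a subalgebra, identified with $\RO(J)$. The $Z_i$ with $i\notin J$ are free over this subalgebra.
\end{itemize}

\begin{lem}\label{lem:hull}
Let $B$ be a complete Boolean algebra and $\mathcal F$ a countable set of finitary operations on $B$. There is a Boolean homomorphism $\wp(\sk)\to B$ whose image is closed under $\mathcal F$.
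\end{lem}
\begin{proof}
For $\alpha\leq\omega_1$ let $B_\alpha=\RO(\mathbb R\times\alpha)$. We construct an increasing chain of homomorphisms $k_\alpha\colon B_\alpha\to B$ for $\alpha<\omega_1$. The algebra $B_0$ has two elements, which determines $k_0$. Given $k_\alpha$, the closure $Y$ of its image under $\mathcal F$ has size at most $\cont$. Map the new generators $Z_{(r,\alpha)}$, for $r\in\mathbb R$, onto $Y$, and extend to $k_{\alpha+1}$ by (B4) and (B1). At a countable limit, take the union and extend by (B1).

By (B3), $B_{\omega_1}=\bigcup_{\alpha<\omega_1}B_\alpha$. So the union $k$ of the chain is defined on all of $B_{\omega_1}$, and its image is closed under $\mathcal F$. The algebra $B_{\omega_1}$ is complete and has size at most $\cont$. By (B2) and (B1), some homomorphism maps $\wp(\sk)$ onto it. Compose that homomorphism with $k$.
\end{proof}

\begin{thm}\label{thm:boolean}
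For every signature $\Sigma$, the logic $\Lcr$ is sound over every complete Boolean algebra. Moreover, $\Log_\Sigma(\wp(T))=\Lcr$ for every infinite set $T$.
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:LS} and~\ref{lem:hull}, a formula satisfiable over a complete Boolean algebra is satisfiable over a homomorphic image of $\wp(\sk)$. By Corollary~\ref{cor:cover}, it is satisfiable over $\wp(\sk)$. In particular, $\Lcr\subseteq\Log_\Sigma(\wp(T))$. The converse inclusion holds because $\wp(\sk)$ is a homomorphic image of $\wp(T)$.
\end{proof}

\subsection{Signatures of type II: fuzzy skill sets}

Consider the following law for complete lattices:
\begin{equation}\label{eq:mid}
x\sqcup\bigsqcap Y=\bigsqcap_{y\in Y}(x\sqcup y).
\end{equation}
It implies distributivity. Both \eqref{eq:mid} and its dual hold in $[0,1]^\sk$ and in every finite distributive lattice.

\begin{lem}\label{lem:coframe}
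Let $L$ be a complete lattice satisfying \eqref{eq:mid}, and suppose $F\notin\Sigma$. There is a $\Sigma$-cover from a complete Boolean algebra onto $L$.
\end{lem}
\begin{proof}
Let $I=L\times\omega_1$, and let $\lambda\colon I\to L$ be the projection. For clopen $U\subseteq\wp(I)$ put
\[
h_0(U)=\bigsqcup\Bigl\{\bigsqcap\lambda[T]\Bigm|T\in U,\ T\text{ finite}\Bigr\}.
\]
Then $h_0$ preserves finite joins, and $h_0(Z_i)=\lambda(i)$. A clopen $U$ depends on only a finite set $J$ of coordinates. The join may be restricted to $T\subseteq J$, because $T\in U$ implies $T\cap J\in U$. By finite distributivity,
\begin{equation}\label{eq:fresh}
h_0(U\cap Z_i)=h_0(U)\sqcap\lambda(i)\quad\text{whenever $U$ does not depend on $i$.}
\end{equation}
Extend $h_0$ to a monotone surjection $h\colon\RO(I)\to L$ by
\[
h(X)=\bigsqcap\{h_0(U)\mid U\supseteq X,\ U\text{ clopen}\}.
\]
By two applications of \eqref{eq:mid}, $h(X)\sqcup h(Y)$ is the meet of the values $h_0(U\cup V)$ for clopen $U\supseteq X$ and $V\supseteq Y$. Each of these is at least $h(X\sqcup Y)$. So $h$ preserves binary joins, and by Remark~\ref{rem:covers} only the condition for $\dn$ remains.

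Let $y\leq h(X)$. By (B3), there is a coordinate $i=(y,\alpha)$ on which $X$ does not depend. We claim that $h(X\cap Z_i)=y$. Monotonicity gives $h(X\cap Z_i)\leq y$. Conversely, let $U\supseteq X\cap Z_i$ be clopen, and put $V=\{T\mid T\cup\{i\}\in U\}$. The set $V$ is clopen and does not depend on $i$. Moreover, $X\subseteq V$ and $V\cap Z_i\subseteq U$. By \eqref{eq:fresh},
\[
h_0(U)\geq h_0(V)\sqcap y\geq h(X)\sqcap y=y .\qedhere
\]
\end{proof}

Combining this lemma and its dual with Corollary~\ref{cor:cover} and Theorem~\ref{thm:boolean} gives the following. It applies to type II, whose signatures contain just one of $D$ and $F$.

\begin{thm}\label{thm:typeII}
If $\Sigma$ lacks $D$ or lacks $F$, then $\Lcr$ is sound over every complete lattice satisfying \eqref{eq:mid} and its dual. In particular, it is sound over $[0,1]^\sk$ and over every finite distributive lattice.
\end{thm}

\section{Separating the Semantics}\label{sec:sep}

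Given a model over $L$ and a world $w$, define for each atom $p$
\[
\kn p=\{x\in L\mid p\in\beta(u)\text{ for all $u$ with }x\leq E(w,u)\}.
\]
This set is upward closed and does not depend on the capability function. For a simple operator $O$, the formula $Op$ holds at $w$ iff $C(O)\in\kn p$. Using distinct atoms $p_i,q_i$, put
\[
\pi_i(O)=Op_i\wedge\neg Oq_i,\qquad P_i=\kn{p_i}\setminus\kn{q_i}.
\]
Then $\pi_i(O)$ holds at $w$ iff $C(O)\in P_i$.

\begin{lem}\label{lem:probe}
Over any lattice, the sets $\kn p$ can be prescribed to be arbitrary upward closed sets. In particular, the $P_i$ can be prescribed to be arbitrary singletons.
\end{lem}
\begin{proof}
Take $W=L$, $E(x,y)=x\sqcap y$ and $w=1$, and make each atom true exactly on its prescribed set. For $P_i=\{z\}$, prescribe $\{x\mid x\geq z\}$ for $p_i$ and $\{x\mid x>z\}$ for $q_i$.
\end{proof}

\subsection{Signatures of type II: distributivity is definable}

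\begin{lem}\label{lem:dist}
If $\Sigma$ is of type II, there is a formula $\delta\in\lang_\Sigma$ that is valid over a lattice $L$ iff $L$ is distributive.
\end{lem}
\begin{proof}
Suppose $D,\dn\in\Sigma$, and take distinct agents $a,b,c$. Let $\forall_a$ abbreviate one of $\Box_a$, $\up_a\dn_a$ and $(\eqv_c)_a\dn_a$ that is available, and define $\forall_b$ in the same way. Both range over the elements below $t$, where $t=1$ in the first two cases and $t=C(c)$ in the third. Let $\delta$ be
\[
\forall_a\bigl(\pi_1(K_a)\to\ddn_a\pi_2(K_a)\bigr)\to\forall_a\forall_b\bigl(\pi_1(D_{ab})\to\ddn_a\ddn_b\pi_2(D_{ab})\bigr).
\]
Let $L$ be distributive, assume the antecedent, and let $x,y\leq t$ with $x\sqcup y\in P_1$. Then some $z\leq x\sqcup y$ lies in $P_2$. Since $z=(z\sqcap x)\sqcup(z\sqcap y)$, the consequent holds.

If $L$ is not distributive, choose $v,x,y$ with $z:=v\sqcap(x\sqcup y)>(v\sqcap x)\sqcup(v\sqcap y)$. Then $z$ is not of the form $x'\sqcup y'$ with $x'\leq x$ and $y'\leq y$. So $\delta$ fails when $P_1=\{x\sqcup y\}$, $P_2=\{z\}$ and $C(c)=1$.

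For $F,\up\in\Sigma$, exchange $D$ with $F$ and $\up$ with $\dn$, and reverse the order in the argument.
\end{proof}

\subsection{Signatures of type III: Boolean algebras are definable}

In this subsection $\Sigma$ is of type III, and $Q$ is a fixed quantifier in $\Sigma$.

\begin{lem}\label{lem:compl}
There is a formula $\gamma\in\lang_\Sigma$ that is valid over all Boolean algebras and is not valid over any lattice having an element without a complement.
\end{lem}
\begin{proof}
For $Q=\up$, let $\gamma$ be \eqref{eq:gamma}. For $Q=\Box$, replace $\dup$ by $\Diamond$ in it. The antecedent implies $1\in\kn q$. In a Boolean algebra, join $C(b)$ with the complement of $C(a)$. This leaves $C(F_{ab})$ unchanged and raises $C(D_{ab})$ to $1$, so the consequent holds. If $x$ has no complement, then $\gamma$ fails with $C(a)=x$, $C(b)=0$, $\kn p=L\setminus\{0\}$ and $\kn q=\{1\}$.

For $Q=\dn$, let $\gamma$ be $(D_{ab}p\wedge\ddn_a\neg K_aq)\to\ddn_b(D_{ab}p\wedge\neg F_{ab}q)$. The antecedent implies $0\notin\kn q$. Meeting $C(b)$ with the complement of $C(a)$ leaves $C(D_{ab})$ unchanged and lowers $C(F_{ab})$ to $0$. If $x$ has no complement, take $C(a)=x$, $C(b)=1$, $\kn p=\{1\}$ and $\kn q=L\setminus\{0\}$.
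\end{proof}

The next formula describes a finite lattice, in the manner of a Jankov--Fine formula.

\begin{defi}
For a finite lattice $H$, take distinct agents $a$, $b$ and $c_i$ ($i\in H$). Let $O_i$ be $F_{\{a,b,c_i\}}$ if $Q=\dn$, and $D_{\{a,b,c_i\}}$ otherwise. With $i,j$ ranging over $H$, put
\begin{align*}
\chi_H={}&\bigwedge_i\pi_i(O_i)\ \wedge\ Q_a\bigwedge_{i\neq j}\neg\bigl(\pi_i(K_a)\wedge\pi_j(K_a)\bigr)\\
&\wedge\ Q_aQ_b\bigwedge_{i,j}\Bigl(\bigl(\pi_i(K_a)\wedge\pi_j(K_b)\bigr)\to\bigl(\pi_{i\sqcup j}(D_{ab})\wedge\pi_{i\sqcap j}(F_{ab})\bigr)\Bigr).
\end{align*}
\end{defi}

\begin{lem}\label{lem:jankov}
\begin{enumerate}
\item Suppose $\chi_H$ holds at a world of a model over $L$, and let $J$ be the interval $R_Q(C(a))\cap R_Q(C(b))$. Then $J\cap\bigcup_iP_i$ is a sublattice of $L$ that maps homomorphically onto $H$.
\item If $i\mapsto z_i$ embeds $H$ in $L$, then $\chi_H$ is satisfiable over $L$ with $P_i=\{z_i\}$.
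\end{enumerate}
\end{lem}
\begin{proof}
(1) The sets $J\cap P_i$ are nonempty by the first conjunct, since $C(O_i)\in J$. They are disjoint by the second. By the third, their union is a sublattice, and the map sending $J\cap P_i$ to $i$ is a homomorphism.

(2) Use Lemma~\ref{lem:probe}, with $C(c_i)=z_i$. Let $C(a)=C(b)$ be $1$ if $Q=\dn$, and $0$ otherwise.
\end{proof}

Distributivity passes to sublattices and homomorphic images. A lattice is distributive iff it embeds neither the diamond $M_3$ nor the pentagon $N_5$ \cite{DP}. Hence:

\begin{cor}\label{cor:bool}
The formula $\neg\chi_{M_3}\wedge\neg\chi_{N_5}$ is valid over $L$ iff $L$ is distributive. Its conjunction with $\gamma$ is valid over $L$ iff $L$ is a Boolean algebra.
\end{cor}

\subsection{The classification}

\begin{thm}\label{thm:main}
For each of the 256 signatures $\Sigma$, the three logics are related as follows, and the last column lists exactly the finite lattices over which $\Lcr$ is sound.
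\begin{center}\upshape
\begin{tabular}{cccl}
\toprule
Type & Signatures & Logics & Finite lattices\\
\midrule
I & 144 & $\Llat=\Lfz=\Lcr$ & all\\[.5ex]
II & 56 & $\Llat\subsetneq\Lfz=\Lcr$ & distributive\\[.5ex]
III & 56 & $\Llat\subsetneq\Lfz\subsetneq\Lcr$ & Boolean\\
\bottomrule
\end{tabular}
\end{center}
\end{thm}
\begin{proof}
By definition, $\Llat\subseteq\Lfz$. Taking supports is a surjective lattice homomorphism $[0,1]^\sk\to\wp(\sk)$, so $\Lfz\subseteq\Lcr$ by Corollary~\ref{cor:cover}.

The first row now follows from Theorem~\ref{thm:typeI}. In the second row, Theorem~\ref{thm:typeII} gives the equality and the soundness claim. The formula $\delta$ of Lemma~\ref{lem:dist} lies in $\Lfz$ and is refutable over every nondistributive lattice. In the third row, Theorem~\ref{thm:boolean} gives soundness over finite Boolean algebras. The rest follows from Corollary~\ref{cor:bool}, since $[0,1]^\sk$ is distributive but not Boolean.
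\end{proof}

Between crisp and fuzzy skills lie skills with finitely many grades. For $k\geq2$, let $H_k$ be the chain $0<1<\dots<k-1$.

\begin{cor}
The logics $\Log_\Sigma(H_k^\sk)$, for $k\geq2$, all equal $\Lcr$ if $\Sigma$ is of type I or II. They form a strictly decreasing sequence if $\Sigma$ is of type III.
\end{cor}
\begin{proof}
There are surjective homomorphisms $[0,1]^\sk\to H_{k+1}^\sk\to H_k^\sk$. So the sequence decreases and lies between $\Lfz$ and $\Lcr$, which settles types I and II.

For type III, consider $\chi_{H_{k+1}}\wedge Q_a\bigvee_i\pi_i(K_a)$. By Lemma~\ref{lem:jankov}(2) it is satisfiable over $H_{k+1}$, and so over $H_{k+1}^\sk$ by Corollary~\ref{cor:cover}. Suppose it is satisfiable over $H_k^\sk$. By Lemma~\ref{lem:jankov}(1) and the extra conjunct, a homomorphism $f$ maps a whole interval $[t_0,t_1]$ of $H_k^\sk$ onto $H_{k+1}$. Taking successive joins of preimages gives $x_0\leq\dots\leq x_k$ in this interval with $f(x_i)=i$.

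For $i<k$, let $e_i$ agree with $t_1$ at the skills where $x_i$ and $x_{i+1}$ agree, and with $t_0$ elsewhere. There are only $k$ grades, so at each skill some consecutive pair agrees, and $\bigsqcup_ie_i=t_1$. Hence $f(e_i)=k$ for some $i$. But $x_i\sqcap e_i=x_{i+1}\sqcap e_i$, and applying $f$ gives $i=i+1$, a contradiction.
\end{proof}

\begin{rem}\label{rem:finite}
The equality $\Lfz=\Lcr$ in type II can fail if only models with finitely many worlds are admitted. Consider
\[
K_aq\ \wedge\ \ddn_a\neg K_ap\ \wedge\ \Box_a\bigl(K_aq\to\ddn_a(K_ap\wedge\neg K_aq)\bigr)\ \wedge\ \Box_a\Box_b\bigl(D_{ab}q\to(K_aq\vee K_bq)\bigr).
\]
It holds at $w$ in a fuzzy model with three worlds $w,u,v$. Fix a skill $s$. Let $E(w,u)$ and $E(w,v)$ give $s$ the degrees $0$ and $\frac12$ respectively, and give all other skills degree $1$. Let $p$ fail only at $u$, let $q$ fail only at $v$, and put $C(a)=1$. Then $\kn p=\{x\mid x(s)>0\}$ and $\kn q=\{x\mid x(s)>\frac12\}$, so all four conjuncts hold.

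By Theorem~\ref{thm:main}, the formula has a crisp model. Suppose that one has finitely many worlds. The first conjunct puts a finite set in $\kn q$, as one skill per $\neg q$-world suffices. The fourth then puts a set with at most one element in $\kn q$. The third gives $\emptyset\in\kn p$, contradicting the second.
\end{rem}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} says when the idealization of skills as crisp sets is harmless. In type I, any axiomatization or complexity result for crisp validity holds unchanged for fuzzy skills and for the class of bounded lattices. This includes $\lang_{\eqv\up}$, in which \cite{LW26} expresses de dicto knowledge and both kinds of de re knowledge. In type II such results carry over to fuzzy skills. In type III, choosing a semantics means choosing between principles such as \eqref{eq:gamma}. Common knowledge never affects the classification, while the direction of skill change can: $D\eqv\up$ is of type I, and $D\eqv\dn$ is of type II.

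Three matters are not settled here. First, in types II and III we characterize soundness exactly only for finite lattices. For infinite ones, our sufficient conditions involve completeness and our necessary conditions do not. Second, the models need not be transitive, and Lemma~\ref{lem:transfer} does not preserve transitivity. The models that \cite{LW26} extracts from datasets would therefore need a separate analysis. Third, by Remark~\ref{rem:finite}, the classification over finite models is different. A first question there is whether Lemma~\ref{lem:twoway} has a finite analogue: does every finite lattice have a $\{\up,\dn\}$-cover by a finite power set?

\begin{thebibliography}{FHMV95}

\bibitem[BL70]{BL}
G.~Bruns and H.~Lakser. Injective hulls of semilattices. \emph{Canadian Mathematical Bulletin}, 13:115--118, 1970.

\bibitem[BRV01]{BRV}
P.~Blackburn, M.~de Rijke and Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.

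\bibitem[Dob86]{Dob}
H.~Dobbertin. Vaught measures and their applications in lattice theory. \emph{Journal of Pure and Applied Algebra}, 43:27--51, 1986.

\bibitem[DP02]{DP}
B.~A.~Davey and H.~A.~Priestley. \emph{Introduction to Lattices and Order}. Cambridge University Press, second edition, 2002.

\bibitem[FHMV95]{FHMV}
R.~Fagin, J.~Y.~Halpern, Y.~Moses and M.~Y.~Vardi. \emph{Reasoning about Knowledge}. MIT Press, 1995.

\bibitem[Kop89]{Kop}
S.~Koppelberg. \emph{Handbook of Boolean Algebras}, volume~1. North-Holland, 1989.

\bibitem[LW24a]{LW24a}
X.~Liang and Y.~N.~W\'ang. Epistemic skills: Logical dynamics of knowing and forgetting. In \emph{GandALF 2024}. arXiv:2410.22763.

\bibitem[LW24b]{LW24b}
X.~Liang and Y.~N.~W\'ang. Field knowledge as a dual to distributed knowledge: A characterization by weighted modal logic. In \emph{LNGAI 2024}, pages 9--31. College Publications, 2024. arXiv:2407.00687.

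\bibitem[LW26]{LW26}
X.~Liang and Y.~N.~W\'ang. Epistemic skills: Reasoning about knowledge and oblivion. \emph{Logical Methods in Computer Science}, 22(2):21:1--21:47, 2026. arXiv:2504.01733.

\bibitem[Rea26]{Fuzzy26}
\emph{Reasoning under vagueness and uncertainty: A fuzzy epistemic framework}. Preprint, arXiv:2612.09409, 2026.

\bibitem[Skv79]{Skv}
D.~P.~Skvortsov. Logic of infinite problems and Kripke models on atomic semilattices of sets. \emph{Doklady Akademii Nauk SSSR}, 245:798--801, 1979.

\end{thebibliography}
\end{document}
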